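\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}

\title{The Galois group of the finite Markov moment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the breakpoints of a step function with $K$ prescribed non-zero jumps can be computed from $K$ polynomial moments by small eigenvalue problems. Under a non-degeneracy hypothesis on the test polynomials, satisfied by the first $K$ powers, the Galois group of the solutions, taken up to permutation of equal jumps, is the full symmetric group. For the first $K$ powers we count these solutions. Markov's original problem, with values $\pm1$ and a free endpoint, has $\lfloor (K+1)^2/4\rfloor$ of them, and for $K\ge4$ it cannot be solved by radicals and eigenvalue problems of any smaller size. If the jumps are not all equal, the generic complex solution is unique up to these permutations only in the case treated by Gosse and Runborg.
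\end{abstract}

\noindent\emph{Key words:} Inverse problems, finite Markov moment problem, power sums, Galois groups. \emph{MSC:} 44A60, 12F10, 65J22.

\section*{R\'esum\'e}

Sous une hypoth\`ese de non-d\'eg\'en\'erescence, le groupe de Galois du probl\`eme fini des moments de Markov \`a sauts prescrits, agissant sur les solutions \`a permutation pr\`es des sauts \'egaux, est le groupe sym\'etrique tout entier.

\section*{Version fran\c{c}aise abr\'eg\'ee}

Soit $D$ le nombre de solutions complexes du syst\`eme g\'en\'erique (\ref{general}), \`a permutation pr\`es des sauts \'egaux. Sous l'hypoth\`ese (H), leur groupe de Galois est $S_D$ (Th\'eor\`eme~\ref{galois}). Le Th\'eor\`eme~\ref{degree} donne $D$ pour les $K$ premiers moments. Pour $K\ge4$, le probl\`eme original de Markov exige ainsi un probl\`eme aux valeurs propres de taille $\lfloor (K+1)^2/4\rfloor$. Enfin, si les sauts ne sont pas tous \'egaux, $D=1$ caract\'erise le cas r\'esolu par Gosse et Runborg (Th\'eor\`eme~\ref{rigid}).

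\section{Introduction}

A finite Markov moment problem asks for the breakpoints of a step function whose levels and first moments are known; see \cite{KN} for background. Let $f$ vanish outside $]0,u_K[$ and drop by $w_j\ne0$ at $u_j$, where $0<u_1<\dots<u_K$. The conditions $k\int \xi^{k-1}f(\xi)\,d\xi=m_k$ read
\begin{equation}\label{power}
 \sum_{j=1}^K w_ju_j^k=m_k,\qquad k=1,\dots,K.
\end{equation}
We call the $w_j$ the \emph{jumps}. Two choices are classical.
\begin{enumerate}
\item In the \emph{original problem}, $|f|=1$ up to the free endpoint $X=u_K$, so that $w=\pm(\dots,-2,2,-2,1)$. This is also the time-optimal control problem for a chain of $K$ integrators. Korobov and Sklyar \cite{KS} solved it through Hankel determinants, which give polynomial equations of high degree.
\item If $f$ takes the values $0$ and $1$ and $K=2n$, then $w=(-1,1,\dots,-1,1)$. Gosse and Runborg \cite{GR1} reduce this system to triangular linear systems and two generalized eigenvalue problems of size $n$. In \cite{GR2} they allow any numbers of jumps $1$ and $-1$.
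\end{enumerate}
The second problem is introduced in \cite{GR1} as a slight modification of the first. Is the same saving possible for the first? More generally, which levels and which moments admit a reduction to small eigenvalue problems?

To make this precise, let $K\ge2$, let $w_1,\dots,w_K$ be non-zero complex numbers, and let $\varphi=(\varphi_1,\dots,\varphi_K)$ be linearly independent complex polynomials. Write $\gamma(z)=\int_0^z\varphi$. The conditions $\int f\varphi_k=m_k$ become
\begin{equation}\label{general}
 \Phi(u):=\sum_{j=1}^K w_j\gamma(u_j)=m ,
\end{equation}
and (\ref{power}) is the case $\varphi_k=kz^{k-1}$. The Jacobian $\prod_j w_j\cdot\det(\varphi_k(u_j))$ is not identically zero. Hence $L=\C(u_1,\dots,u_K)$ is a finite extension of the field $F=\C(m_1,\dots,m_K)$ of the data. Let $G\subset S_K$ be the group of permutations that preserve $w$, and set
$$D=[L^G:F].$$
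This is the number of complex solutions for generic $m$, counted modulo $G$. An \emph{eigenvalue algorithm of size $n$} is a tower of fields $F=F_0\subset\dots\subset F_r$ with $L\subset F_r$. Each step adjoins a radical, or the finite eigenvalues of a regular pencil of size at most $n$ with entries in the preceding field. We shall use the hypothesis
\begin{itemize}
\item[(H)] the $\varphi_k$ have no common zero, and $z\mapsto[\varphi(z)]\in\PP^{K-1}$ is injective outside a finite set.
\end{itemize}
It holds whenever $1$ and $z$ lie in the span of the $\varphi_k$, and in particular for (\ref{power}). Our results are the following.
\begin{enumerate}
\item Under (H), the Galois group of $L^G/F$ is $S_D$, for every choice of jumps (Theorem~\ref{galois}). This determines the sizes $n\ge4$ for which an eigenvalue algorithm exists (Corollary~\ref{size}).
\item For (\ref{power}), $D$ is given by an explicit formula (Theorem~\ref{degree}). For the original problem $D=\lfloor (K+1)^2/4\rfloor$, and when $K\ge4$ this is the least size of an eigenvalue algorithm.
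\item Suppose the jumps are not all equal; (H) is not needed here. Then $D=1$ if and only if all $w_j=\pm w_1$ and the $\varphi_k$ span the polynomials of degree less than $K$ (Theorem~\ref{rigid}).
\end{enumerate}

Most earlier work concerns equal jumps and monomials $\gamma_k$. Kakeya \cite{Kak} showed that $D=1$ when the exponents are the gaps of a numerical semigroup, so equal jumps must be excluded in the third result. Dvornicich and Zannier \cite{DZ} determined when $K+1$ power sums generate the symmetric rational functions. Mel\'anov\'a, Sturmfels and Winter \cite{MSW} studied the number of solutions of the square system, and also considered positive weights with one extra moment. Esterov \cite{Est} obtained symmetric Galois groups for sparse systems with generic coefficients. That theorem does not apply here, since all coefficients of (\ref{general}) but the constant terms are fixed, and solutions escape to infinity when some jumps add up to zero.

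As in Harris \cite{Har}, we prove primitivity and then exhibit a transposition. We read critical points off the tangent hyperplanes of the branch locus, an idea that goes back to Andreotti \cite{And}. The formula for $D$ comes from identifying one special fibre with a set of differentials counted by Chen and Prado \cite{CP}, who extend work of Sugiyama and of Gendron and Tahar.

\section{Analysis of the moment map}

We first record two known results. After a linear change of the moments we may assume $\deg\varphi_1<\dots<\deg\varphi_K=:N$. For $\eta\in\C^K$ put $P=P_\eta=\eta\cdot\varphi$. Let $z_1,\dots,z_N$ be the roots of the generic $P$, and let $Z=\C(\eta,z_1,\dots,z_N)$. Under (H), $[\varphi]$ parametrizes a non-degenerate curve of degree $N$ birationally, and the $z_i$ form its generic hyperplane section. The general position theorem and the monodromy argument behind it \cite[Ch.~III, \S1]{ACGH} give:

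\begin{proposition}\label{uniform}
Assume {\rm(H)}. The roots $z_i$ are simple and non-constant, the points $[\varphi(z_i)]$ are distinct, and any $K-1$ of the vectors $\varphi(z_i)$ are linearly independent. The Galois group of $Z/\C(\eta)$ is $S_N$. If $N\ge2$, some $P_\eta$ has one double root and $N-2$ simple roots.
\end{proposition}

The second result is \cite[Theorem 1.2]{CP}.

\begin{proposition}\label{chenprado}
Let $n\ge2$, let $b_1,\dots,b_n$ be positive integers with sum $a+2$, and let $r_1+\dots+r_n=0$. Up to isomorphism, the number of meromorphic differentials on $\PP^1$ with one zero, of order $a$, and with labelled poles of orders $b_i$ and residues $r_i$ is
$$\sum(-1)^{s-1}(a+1)^{s-2}\prod_{i=1}^s\frac{(b_{J_i}-1)!}{(b_{J_i}-|J_i|)!},\qquad b_J=\sum_{j\in J}b_j .$$
The sum is over all partitions $\{J_1,\dots,J_s\}$ of $\{1,\dots,n\}$ into blocks on each of which the residues add up to zero.
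\end{proposition}

An irreducible hypersurface $\Delta\subset\C^K$ is \emph{contracted} if $\dim\Phi(\Delta)<K-1$. Otherwise its image is dense in an irreducible hypersurface $H=\{h=0\}$, and its \emph{ramification index} is the order of vanishing of $h\circ\Phi$ along $\Delta$. This index exceeds $1$ exactly when $\Delta$ consists of critical points. We write $\Delta_{ij}=\{u_i=u_j\}$, and call $\Delta_{ij}$ a \emph{mirror} if $w_i=w_j$. The quotient map $\C^K\to\C^K/G$ has index $2$ along the mirrors and index $1$ along every other hypersurface.

\subsection{Reduction to a finite map}

The map $\Phi$ need not be proper. The next two lemmas, which do not use (H), show that the ramification at finite distance still detects every intermediate field.

\begin{lemma}\label{finite}
There is a non-zero polynomial $\ell(m_1,\dots,m_{K-1})$, not involving $m_K$, such that $\Phi$ is finite over $U=\{\ell\ne0\}$.
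\end{lemma}
\begin{proof}
Fix $j$. The points $\sum_{i\ne j}w_i\gamma(u_i)$ depend on $K-1$ parameters, so a non-zero polynomial $R$ vanishes on all of them. Write
$$T(m,z):=R(m-w_j\gamma(z))=\ell_j(m)z^d+\text{lower powers of }z,\qquad \ell_j\neq0.$$
Then $T(\Phi(u),u_j)=0$. Since $\Phi$ is dominant, $d\ge1$, and $u_j$ is integral over $\C[m,1/\ell_j]$. Moreover
$$\partial_zT+w_j\sum_k\varphi_k(z)\,\partial_{m_k}T=0 .$$
Only the term $k=K$ contributes to the coefficient of $z^{d+N}$, so $\partial_{m_K}\ell_j=0$. Take $\ell=\prod_j\ell_j$.
\end{proof}

Let $\Omega=\Phi^{-1}(U)$. For a field $F\subset E\subset L$, let $Y$ be the normalization of $U$ in $E$. Then $\Phi$ factors into finite surjective maps
\begin{equation}\label{factor}
 \Omega\xrightarrow{\ \Psi\ }Y\xrightarrow{\ \pi\ }U .
\end{equation}

\begin{lemma}\label{ramified}
If $E\ne F$, then $\pi$ is ramified along some hypersurface of $Y$.
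\end{lemma}
\begin{proof}
A hat will denote deletion of the last coordinate. We first show that the generic fibre of $\hat\Phi:\C^K\to\C^{K-1}$ is irreducible. Let $\pi':Y'\to\C^{K-1}$ be the normalization of $\C^{K-1}$ in the algebraic closure of $\C(\hat m)$ in $L$. Then $\hat\Phi$ factors through $\pi'$, and we must show that $\deg\pi'=1$.

The map $\Theta=\sum_{j<K}w_j\hat\gamma(u_j)$ from $\C^{K-1}$ to itself is dominant. It is therefore a finite unramified covering outside a proper algebraic subset $S$ of the target. For each $c\in\C$, the restriction $\Theta+w_K\hat\gamma(c)$ of $\hat\Phi$ to $u_K=c$ factors through $\pi'$. Thus $\pi'$ is unramified outside $S+w_K\hat\gamma(c)$.

Suppose $\pi'$ ramifies over an irreducible hypersurface $H'$. Then $H'-w_K\hat\gamma(c)\subset S$ for all $c$. The union of these translates is irreducible, contains $H'$ and is not dense, so it equals $H'$. The translations preserving $H'$ form an algebraic subgroup, hence a linear subspace. It contains all the $\hat\gamma(c)$, which span $\C^{K-1}$, and this is absurd. So $\pi'$ is a covering outside a set of codimension at least two. The complement of such a set is simply connected, and $\deg\pi'=1$.

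Now suppose that $\pi$ is unramified along every hypersurface. A generic line $\{\hat m\}\times\C$ lies in $U$ by Lemma~\ref{finite}, and $\pi$ is a covering over it. Its preimage in $Y$ is then a disjoint union of $[E:F]$ lines. This preimage is also the image under $\Psi$ of the irreducible curve $\hat\Phi^{-1}(\hat m)$. Hence $E=F$.
\end{proof}

\subsection{The critical set}

We assume (H) throughout this subsection. The following obstruction will be used twice. Let $\tau\in S_N$ exchange $z_1$ and $z_2$.

\begin{lemma}\label{root}
Let $N\ge2$. No $\rho\in Z$ satisfies both $\rho^2=P'(z_1)/P'(z_2)$ and $\rho\cdot\tau\rho=1$.
\end{lemma}
\begin{proof}
Let $P_{\eta_0}$ have one double root and $N-2$ simple roots, and put $\eta=\eta_0+\varepsilon^2\eta_1$ with $\eta_1$ generic. The roots are holomorphic in $\varepsilon$ near $0$. The substitution $\varepsilon\mapsto-\varepsilon$ exchanges the two colliding roots and fixes the others. Since the Galois group is $S_N$, we may label these two roots $z_1,z_2$. Then $\rho$ is a meromorphic function of $\varepsilon$, and
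$$\rho(\varepsilon)^2=-\prod_{i\ge3}\frac{z_1-z_i}{z_2-z_i}\longrightarrow-1\qquad(\varepsilon\to0).$$
But $\rho(\varepsilon)\rho(-\varepsilon)=1$ gives $\rho(0)^2=1$.
\end{proof}

A point $u$ is critical for $\Phi$ exactly when some non-zero $P_\eta$ vanishes at all the $u_j$.

\begin{lemma}\label{components}
The components of the critical set are the $\Delta_{ij}$ and, if $N\ge K$, one more hypersurface $\Sigma$, with generic point $(z_1,\dots,z_K)$. Moreover:
\begin{enumerate}
\item[(i)] A component that is not contracted has ramification index $2$. At the image of a generic point $u$, the normal to $H$ is the $\eta$ for which $P_\eta$ vanishes at all the $u_j$, and $[\eta]$ is a local coordinate on $H$. In particular $H$ meets $U$.
\item[(ii)] $\Delta_{ij}$ is contracted if and only if $w_i+w_j=0$.
\item[(iii)] If the jumps are not all equal, $\Sigma$ is not contracted.
\end{enumerate}
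\end{lemma}
\begin{proof}
The variety $\{(u,[\eta]):P_\eta(u_j)=0\text{ for all }j\}$ has finite fibres over $\PP^{K-1}$ and projects onto the critical set. Each component $\Delta$ of the critical set has dimension $K-1$. So a generic point $u\in\Delta$ lies under finitely many $[\eta]$, hence under exactly one, and this $[\eta]$ is generic. Thus $d\Phi_u$ has rank $K-1$ and image $\eta^\perp$, the $u_j$ are among the $z_i$, and $[\eta]$ is a local coordinate on $\Delta$. If two of the $u_j$ agree, then $\Delta$ is some $\Delta_{ij}$. All $K$-tuples of distinct roots are conjugate under $S_N$, so they give a single component $\Sigma$.

Let $\sum_jc_j\varphi(u_j)=0$ be the linear relation among the $\varphi(u_j)$, unique up to scale. The kernel of $d\Phi_u$ is spanned by $\xi=(c_j/w_j)_j$. Differentiating $P_\eta(u_j)=0$ along $\Delta$ gives $P'(u_j)\,du_j=-d\eta\cdot\varphi(u_j)$. The tangent space of $\Delta$ is therefore the hyperplane $\sum_jc_jP'(u_j)\,du_j=0$. It follows that $\Delta$ is not contracted exactly when $\xi$ is transverse to it, that is, when
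$$\kappa:=\sum_j\frac{c_j^2\,P'(u_j)}{w_j}\ne0 .$$
In that case $\Phi$ maps $\Delta$ locally isomorphically to $H$, whose tangent space is $\eta^\perp$. Normalizing $\eta=\nabla h(\Phi(u))$, we get from Taylor's formula
\begin{equation}\label{fold}
 h(\Phi(u+t\xi))=\tfrac12\kappa t^2+O(t^3).
\end{equation}
So the index is $2$. The normals to the components of $\{\ell=0\}$ have $\eta_K=0$, so $H$ is not one of them. This proves (i).

On $\Delta_{ij}$ we may take $\xi_i=w_j$, $\xi_j=-w_i$ and the other entries zero. Then
\begin{equation}\label{kappa}
 \kappa=w_iw_j(w_i+w_j)P'(u_i),
\end{equation}
which proves (ii).

On $\Sigma$ we have $u_j=z_j$, and all $c_j\in Z$ are non-zero by Proposition~\ref{uniform}. Suppose that $\kappa=0$ and, say, $w_1\ne w_2$. Up to a common factor, $\tau$ exchanges $c_1$ and $c_2$ and fixes the other $c_j$. Subtracting from the identity $\kappa=0$ its rescaled conjugate, we find
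$$\Bigl(\frac1{w_1}-\frac1{w_2}\Bigr)\bigl(c_1^2P'(z_1)-c_2^2P'(z_2)\bigr)=0 .$$
Then $\rho=c_2/c_1$ contradicts Lemma~\ref{root}. This proves (iii).
\end{proof}

Next we compare critical points that have the same image.

\begin{lemma}\label{samevalue}
Let $H$ be the closure of the image of a critical component that is not contracted. Let $u,v$ be critical points over a generic $m\in H$, with $v\notin Gu$. After renumbering the jumps and replacing $v$ by a point of $Gv$, we have $w_3=w_1+w_2$ and
\begin{equation}\label{swap}
 u=(z_1,z_1,z_2,z_3,\dots,z_{K-1}),\qquad v=(z_2,z_2,z_1,z_3,\dots,z_{K-1}).
\end{equation}
\end{lemma}
\begin{proof}
Both points are generic on components that dominate $H$. By Lemma~\ref{components}(i), their coordinates are roots of the same $P_\eta$, where $\eta$ is the normal at $m$. Write
$$\sum_jw_j\delta_{u_j}-\sum_jw_j\delta_{v_j}=\sum_{i=1}^N\alpha_i\delta_{z_i}.$$
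Since $[\eta]$ is a local coordinate on $H$, the relation $\sum_i\alpha_i\gamma(z_i)=0$ holds identically in $\eta$. If, say, $\alpha_1\ne\alpha_2$, applying $\tau$ and subtracting gives $\gamma(z_1)=\gamma(z_2)$. Then $\varphi(z_1)\,dz_1=\varphi(z_2)\,dz_2$, so $[\varphi(z_1)]=[\varphi(z_2)]$, contrary to Proposition~\ref{uniform}. Hence the $\alpha_i$ are all equal. Their sum is zero, so the two measures coincide.

If either point lies on $\Sigma$, the common measure has $K$ atoms and $v\in Gu$. Therefore $u\in\Delta_{ij}$ and $v\in\Delta_{kl}$. The sums $w_i+w_j$ and $w_k+w_l$ are non-zero by Lemma~\ref{components}(ii). Comparing the masses of the $K-1$ atoms gives an equality of multisets
$$\{w_i+w_j,\,w_k,\,w_l\}=\{w_k+w_l,\,w_i,\,w_j\}.$$
As $w_i+w_j$ differs from both $w_i$ and $w_j$, we get $\{w_i,w_j\}=\{w_k,w_l\}$. If $u_i=v_k$, then $v\in Gu$. So $v_k=u_r$ for some $r\ne i,j$, and $w_r=w_i+w_j$. This is (\ref{swap}).
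\end{proof}

The exceptional case does occur, for example when $w=(1,2,3)$. The branching is then not simple, but it still produces no intermediate field.

\begin{lemma}\label{primitive}
There is no field strictly between $F$ and $L^G$.
\end{lemma}
\begin{proof}
Let $F\subsetneq E\subset L^G$. By Lemma~\ref{ramified}, the map $\pi$ in (\ref{factor}) ramifies along an irreducible hypersurface $y$. Let $H=\{h=0\}$ be the closure of $\pi(y)$. Ramification indices multiply, so every hypersurface of $\Omega$ over $y$ is critical for $\Phi$, and has index $2$ by Lemma~\ref{components}. Hence $\pi$ has index $2$ along $y$, and $\Psi$ is unramified over the generic point of $y$. The fibre of $\Psi$ there consists of $[L:E]$ critical points of $\Phi$, and it is stable under $G$. If it is a single orbit, then $[L:E]\le|G|$ and $E=L^G$.

Otherwise, by Lemma~\ref{samevalue}, the fibre contains two points $u,v$ as in (\ref{swap}). Let $g\in E$ vanish to first order along $y$. Then $h(\Phi)/g^2$ is a rational function on $Y$, regular and non-zero at the generic point of $y$. It takes the same value at $u$ and $v$. Put $\xi=(w_2,-w_1,0,\dots,0)$. As $g$ vanishes to first order along $\Delta_{12}$, we have
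$$g(u+t\xi)=g_1t+O(t^2),\qquad g(v+t\xi)=(\tau g_1)\,t+O(t^2),$$
where $g_1$ is a non-zero rational function of $z_1,\dots,z_{K-1}$. By (\ref{fold}) and (\ref{kappa}), the equality of the two values reads
$$\frac{P'(z_1)}{g_1^2}=\frac{P'(z_2)}{(\tau g_1)^2}.$$
This is an identity in $Z$, because $u$ is generic on $\Delta_{12}$. Then $\rho=g_1/\tau g_1$ contradicts Lemma~\ref{root}.
\end{proof}

\subsection{A fibre that can be counted}

We now specialize to (\ref{power}) and set $e=(1,0,\dots,0)$.

\begin{lemma}\label{fibre}
For the system {\rm(\ref{power})}, the fibre $\Phi^{-1}(e)$ has exactly $|G|D$ points. Each of them has distinct non-zero coordinates.
\end{lemma}
\begin{proof}
We start with an observation. For $1\le r\le K$, the first $r$ equations with right-hand side $e$ cannot be satisfied by a weighted sum over $s<r$ distinct non-zero values. Indeed, equations $2,\dots,s+1$ would force the total weight at each value to vanish, contradicting the first equation. With $r=K$, this shows that the points of $\Phi^{-1}(e)$ have distinct non-zero coordinates, and so are not critical. It remains to show that no solution escapes to infinity as $m\to e$.

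Suppose that $\Phi(u)\to e$ along a sequence on which $u_j\to\infty$ for $j\in B$, where $b=|B|\ge1$, while the other coordinates converge. For $k\le K$ the sums $\mu_k=\sum_{j\in B}w_ju_j^k$ have limits $\bar\mu_k$. By the observation with $r=K-b+1$, the numbers $\bar\mu_1,\dots,\bar\mu_{K-b+1}$ are not all zero. Put $t_j=1/u_j$, $Q=\prod_{j\in B}(z-t_j)$ and $M=\sum_{k\le K}\mu_kz^{k-1}$. Expanding at $z=0$ shows that
\begin{equation}\label{partial}
 M(z)+\sum_{j\in B}\frac{w_j}{z-t_j}=\frac{z^KS(z)}{Q(z)}
\end{equation}
for a polynomial $S$. Multiplying by $Q$, we see that $MQ$ has no terms of degrees $b,\dots,K-1$, and that $z^KS$ is its part of degree at least $K$. Since $Q\to z^b$, it follows that $\bar\mu_k=0$ for $k\le K-b$, that $S$ converges, and that $S(0)\to\bar\mu_{K-b+1}\ne0$.

Let $\delta=\min_{j\in B}|t_j|$. Passing to a subsequence, we may assume that $t_j/\delta\to\zeta_j\in\C\setminus\{0\}$ for $j$ in a non-empty set $B_0$, and that $t_j/\delta\to\infty$ for $j\in B\setminus B_0$. With $z=\delta\zeta$ we have, locally uniformly away from the $\zeta_j$,
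$$\frac{z^KS(z)}{Q(z)}\,dz=\lambda\,(\omega+o(1)),\qquad \omega=\frac{\zeta^K\,d\zeta}{\prod_{j\in B_0}(\zeta-\zeta_j)},$$
where $\lambda=\delta^{K+1-|B_0|}S(0)\big/\prod_{j\in B\setminus B_0}(-t_j)$. Here $0<|\lambda|\le|S(0)|\,\delta^{K+1-b}\to0$. Integrating (\ref{partial}) around a finite pole $\zeta_*$ of $\omega$ gives
$$\sum_{j:\,\zeta_j=\zeta_*}w_j=\lambda\,(\operatorname{Res}_{\zeta_*}\omega+o(1)).$$
The left side is constant along the sequence, so it vanishes. Dividing by $\lambda$, we see that the residue vanishes too. Thus $\omega$ has a rational primitive with a zero of order $K+1$ at $0$. If $\omega$ has $s\ge1$ distinct finite poles, this primitive has degree
$$(|B_0|-s)+(K+1-|B_0|)<K+1,$$
a contradiction. (This last step is a known fact on differentials with a single zero; see \cite[Introduction]{CP}.)
\end{proof}

\subsection{Conclusion}

We can now prove the three results announced in the introduction.

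\begin{theorem}\label{galois}
Assume {\rm(H)}. For all non-zero jumps $w_1,\dots,w_K$, the Galois group of the normal closure of $L^G/F$ is $S_D$.
\end{theorem}
\begin{proof}
Let $D>1$. The group is primitive by Lemma~\ref{primitive}, so it suffices to find a transposition in it. By Lemma~\ref{ramified}, the map $\Omega/G\to U$ is ramified. As $\Phi$ has no ramification index above $2$, some critical component is neither contracted nor a mirror.

If this component is $\Sigma$, put $\Delta=\Sigma$. Otherwise two jumps satisfy $w_i\ne\pm w_j$. In that case let $\alpha$ be a jump of largest modulus, and among the jumps $\beta\ne\pm\alpha$ choose one that maximizes $\operatorname{Re}(\beta/\alpha)$. Then $\alpha+\beta\ne\pm\alpha$, and $\operatorname{Re}((\alpha+\beta)/\alpha)>\operatorname{Re}(\beta/\alpha)$. So $\alpha+\beta$ is not a jump. Let $\Delta$ be a diagonal $\Delta_{ij}$ whose two jumps are $\alpha$ and $\beta$.

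In both cases $\Delta$ is not contracted, and a generic $u\in\Delta$ has trivial stabilizer in $G$. By Lemma~\ref{samevalue}, the critical points over $\Phi(u)$ form the single orbit $Gu$. The finite map $\Omega/G\to U$ therefore has exactly one ramified point over $\Phi(u)$, of index $2$. The monodromy around $\Phi(\Delta)$ is a transposition.
\end{proof}

\begin{theorem}\label{degree}
Consider the system {\rm(\ref{power})}.
\begin{enumerate}
\item[(i)] For all non-zero jumps,
$$D=\frac1{|G|}\sum(-1)^s(K+1)^{s-1}\Bigl(K+1-\sum_{i=1}^s|B_i|\Bigr)!\;\prod_{i=1}^s(|B_i|-1)!\,.$$
The sum is over all families $\{B_1,\dots,B_s\}$, $s\ge0$, of disjoint non-empty subsets of $\{1,\dots,K\}$ on each of which the jumps add up to zero.
\item[(ii)] Suppose that $p$ jumps equal $1$, that $q$ jumps equal $-1$, and that the only remaining one is $w_K=c\notin\mathbb Z$. Then $D=(p+1)(q+1)$ and $L^G=F(u_K)$. In particular, $D=\lfloor(K+1)^2/4\rfloor$ for the original problem.
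\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $u$ have distinct non-zero coordinates. Then $\Phi(u)=e$ exactly when
$$\Bigl(1+\sum_j\frac{w_j}{z-1/u_j}\Bigr)dz$$
vanishes to order $K$ at $0$. This differential has $K$ simple poles with residues $w_j$, and a double pole at $\infty$. Conversely, a differential with these poles and residues and with a single zero takes this form in exactly one coordinate $z$ that vanishes at the zero. Now apply Lemma~\ref{fibre}, and Proposition~\ref{chenprado} with $a=K$. The sets $B_i$ are the blocks that do not contain the double pole.

(ii) Changing signs if necessary, we may assume $p\le q$. As in \cite{GR1,GR2}, define $a_1,\dots,a_K$ by
$$1+\sum_{k=1}^Ka_kz^k\equiv\exp\sum_{k=1}^K\frac{m_kz^k}{k}\pmod{z^{K+1}} .$$
The $a_k$ are polynomial coordinates on the space of moments. Let
$$R_{p,q}=\det(a_{q+1+i-j})_{0\le i,j\le p}.$$
Call $x_i$ and $y_i$ the nodes with jumps $1$ and $-1$, and put $X=u_K$. The series attached to the moments $m-c\gamma(X)$ is $\prod(1-y_iz)/\prod(1-x_iz)$. Multiplying it by $\prod(1-x_iz)$ kills the coefficients of $z^{q+1},\dots,z^K$. Hence
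\begin{equation}\label{endpoint}
 R_{p,q}(m-c\gamma(X))=0 ,
\end{equation}
a determinantal equation of the kind used in \cite{KS}.

We claim that $R_{p,q}$ is irreducible. This is clear for $p=0$. For $p\ge1$ it is linear in $a_{p+q+1}$ with leading coefficient $\pm R_{p-1,q-1}$, which is irreducible by induction. At the point where $a_{q+1}=1$ and the other $a_k$ vanish, $R_{p,q}=1$ and $R_{p-1,q-1}=0$. So $R_{p-1,q-1}$ does not divide $R_{p,q}$, and the claim follows. The left side of (\ref{endpoint}) is then irreducible in $\C[m,X]$.

By the Jacobi--Trudi formula, $R_{p,q}$ is the Schur function of the rectangle with $p+1$ rows and $q+1$ columns, written in the power sums $m_k$. It is homogeneous of degree $(p+1)(q+1)$ when $m_k$ has weight $k$. By the hook-content formula \cite[Ch.~I, \S3, Ex.~4]{Mac}, the coefficient of $X^{(p+1)(q+1)}$ in (\ref{endpoint}) is
$$\prod_{i=1}^{p+1}\prod_{j=1}^{q+1}\frac{j-i-c}{i+j-1}\ne0 .$$
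Thus $[F(X):F]=(p+1)(q+1)>1$, and $F(X)=L^G$ by Lemma~\ref{primitive}. After division by $\pm2$, the original problem has $c=\pm\frac12$, $p=\lfloor(K-1)/2\rfloor$ and $q=\lceil(K-1)/2\rceil$.
\end{proof}

\begin{theorem}\label{rigid}
Let $\varphi_1,\dots,\varphi_K$ be any linearly independent polynomials, and suppose that the jumps are not all equal. Then $D=1$ if and only if $w_j=\pm w_1$ for all $j$ and the $\varphi_k$ span the polynomials of degree less than $K$.
\end{theorem}
\begin{proof}
Sufficiency is known from \cite{GR2}. It also follows from Lemmas~\ref{ramified} and~\ref{components}, since every critical component is then contracted or a mirror.

Conversely, let $F=L^G$. Then $\Phi$ has the same ramification indices as the quotient by $G$, so every critical hypersurface is contracted or a mirror. We first deduce (H). If $\varphi(z_0)=0$, the hyperplane $u_1=z_0$ is critical. It is not contracted, because $\varphi(u_2),\dots,\varphi(u_K)$ are generically independent. So there is no common zero.

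Suppose that $[\varphi]$ is not injective outside a finite set. Then $[\varphi(z)]=[\varphi(z')]$ on an irreducible curve $C\subset\C^2$ other than the diagonal, on which neither coordinate is constant. Write $\varphi(z)\,dz=\lambda\,\varphi(z')\,dz'$ on $C$. For $i\ne j$, the hypersurface $\{(u_i,u_j)\in C\}$ is critical and is not a mirror, so it is contracted. The image of its tangent space is spanned by $(w_i\lambda+w_j)\varphi(z')$ and $K-2$ generic vectors $\varphi(u_l)$. Hence $\lambda=-w_j/w_i$ for every ordered pair $i\ne j$.

For $K\ge3$ this makes all jumps equal, which is excluded. For $K=2$ it gives $w_1=-w_2$ and $\lambda=1$, so $\gamma(z)-\gamma(z')$ is constant on $C$. If the constant is zero, then $\Phi(z,u_2)=\Phi(z',u_2)$, contrary to $D=1$. If it is not, the plane curve $\gamma(\C)$ is invariant under a translation. It is then a line, contrary to the independence of $\varphi_1,\varphi_2$.

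Thus (H) holds. Lemma~\ref{components}(iii) now gives $N=K-1$, and Lemma~\ref{components}(ii) gives $w_i=\pm w_j$ for all $i,j$.
\end{proof}

Finally we return to algorithms.

\begin{corollary}\label{size}
Assume {\rm(H)}, let $\nu$ be the largest number of equal jumps, and let $n\ge4$. An eigenvalue algorithm of size $n$ exists if and only if $n\ge\max(D,\nu)$. For the original problem with $K\ge4$, the least size is $\lfloor(K+1)^2/4\rfloor$. In particular that problem is not solvable by radicals.
\end{corollary}
\begin{proof}
A primitive element of $L^G/F$ is an eigenvalue of a companion matrix of size $D$. The nodes sharing a given jump are then the eigenvalues of a companion matrix over $L^G$, of size at most $\nu$. This proves sufficiency.

Conversely, suppose an algorithm of size $n$ exists. Every composition factor of the Galois group of $L/F$ is then cyclic or a subquotient of $S_n$. This group has $S_D$ as a quotient by Theorem~\ref{galois}, and it has $G$ as a subquotient. If $d=\max(D,\nu)\ge5$, the simple group $A_d$ is therefore a subquotient of $S_n$, and $d\le n$. If $d\le4$ there is nothing to prove. The last two assertions follow from Theorem~\ref{degree}(ii).
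\end{proof}

For $K=4,5,6$, the endpoint $X$ of the original problem thus has Galois group $S_6$, $S_9$, $S_{12}$. Two separate pulses of heights $1$ and $2$ give $w=(-1,1,-2,2)$ and $D=24-12-6+5=11$. Their four endpoints require a pencil of size $11$, whereas two pencils of size $2$ suffice for equal heights. For the problem of \cite{GR1} with $n\ge5$, the pencil size $n$ used there is optimal.

Hypothesis (H) cannot be dropped from Theorem~\ref{galois}. Take $w=(-1,1,-1,1)$ and the exponents $1,3,5,7$; such even gaps are studied in \cite{KB}. By Kakeya's theorem, $F$ is the field of symmetric functions of $-u_1,u_2,-u_3,u_4$. So $D=6$, while the Galois group is $S_4$.

\end{document}
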